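# Relational Resemblance: A Sharp Spectral Threshold for Learning Imperfect Analogies in a Bilinear Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent training guarantees for analogical reasoning assume that the compared entities share an attribute. We study two domains that share no entity and no attribute, only a pattern of relations that may match imperfectly. The relations are bijections, and the model is a wide bilinear block trained end to end by gradient flow with weight decay. We prove three results.

First, for any two such domains and for times up to logarithmic in the width, training runs a spectral matching algorithm on the product of the two knowledge graphs.

Second, imperfect analogies have a sharp threshold. Let the domains have $N$ entities and share $k$ random relations, with $(\log N)^5\le k\le N^{o(1)}$. Suppose a hidden correspondence preserves a fraction $p$ of these facts. At sufficiently large polynomial width and at a time of order $p^{-1}\log N$, accuracy on withheld relations tends to one if $\lim 2kp^2>1$, and to zero if $0<\lim 2kp^2\le1$. The test logits are small at this stage.

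Third, for square loss and an exact analogy whose shared relations act 2-transitively, transfer becomes confident and permanent at a sharp time as the width grows. This can happen while every source entity stays nearly orthogonal to every target entity.

## 1. Introduction

Language models draw conclusions that appear nowhere in their training data. Xu, Yan and Zhang (2026) explain one such inference by *feature resemblance*. Two entities that are trained to produce the same attribute acquire aligned representations, so a further attribute of one passes to the other. The shared attribute tells the model which entities to compare.

Many analogies provide no such cue. Hinton (1986) trained a network on an English and an Italian family with no member in common. Only the pattern of marriages and births says who corresponds to whom. In Gentner's (1983) theory, this reliance on relations is what defines an analogy. Analogies are also rarely exact, so the correspondence must be found among facts that disagree with it.

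**Definition 1 (Relational analogy).** A relational analogy between two disjoint domains has the following form.

- (Structure Premise) An unstated correspondence carries some facts of the source to facts of the target.
- (Attribution Premise) A further relation is known in the source.
- (Conclusion) The corresponding facts hold in the target.

This leads to our question:

*Can gradient training find an analogy from relations alone, and how imperfect can the analogy be?*

We answer it for a bilinear block and bijective relations. The mechanism is the following.

> **Relational Resemblance.** The similarity of two entities grows with the similarity of their neighbors under shared relations. Training with weight decay iterates this rule from the random initial similarities, and amplifies the most self-consistent correspondence.

We establish it in three steps.

- **Joint training.** With cross-entropy or square loss, and for times up to logarithmic in the width, the similarities and test predictions are those of an explicit spectral algorithm (Theorem 1). The domains need not be isomorphic.
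- **Imperfect analogies.** With $k$ shared random relations, $(\log N)^5\le k\le N^{o(1)}$, accuracy at polynomial width and at a time of order $p^{-1}\log N$ jumps from zero to one at $p=1/\sqrt{2k}$ (Theorem 2). Transfer can therefore succeed when almost every shared fact contradicts the analogy.
- **Exact analogies.** For square loss, 2-transitive shared relations and large width, we follow training until it is arbitrarily close to a global minimum, and find when this happens (Theorem 3). Confident transfer does not require feature resemblance (Corollary 2).

### 1.1 Related work

**Theory of analogical and out-of-context reasoning.** The closest work is Xu, Yan and Zhang (2026), who analyze layer-wise training of an attention block. Huang et al. (2025) and Lin, Chen and Xu (2025) obtain related inferences from nuclear-norm bias. In these works a shared answer token links the compared entities. Here no prompt or answer links an entity of one domain to an entity of the other.

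**Alignment of disjoint domains.** Shared representations of analogous domains were studied by Hinton (1986) and by Lampinen, Hsu and McClelland (2017). Conneau et al. (2020) observed them across languages. Minegishi et al. (2026) study analogies between isomorphic graphs in transformers experimentally, with part of the correspondence included in training. We know of no earlier theorem that gives a noise threshold for analogical transfer under gradient training.

**Graph matching.** Propagating scores between candidate matches is an established algorithmic idea (Holyoak and Thagard, 1989; Melnik et al., 2002; Blondel et al., 2004). Chen et al. (2022) interpret gradient steps on knowledge-graph embeddings as message passing within a graph. We show that training propagates scores between two graphs without being designed to.

**Techniques.** The eigenvalue transition behind Theorem 2 is of the type found by Baik, Ben Arous and Péché (2005). Our use of non-backtracking walks follows the literature on community detection (Krzakala et al., 2013). We also use a conservation law of the kind in Saxe et al. (2014), and escape from a saddle along its top direction as in Li, Luo and Lyu (2021).

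**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. Permutations are identified with their matrices. Put $n=N-1$, $P=I-\mathbf 1\mathbf 1^\top/N$ and $\mathcal U=\mathbf 1^\perp\subset\mathbb R^N$. Let $\mathcal V$ be the space of $N\times N$ matrices with zero row and column sums, identified with the operators on $\mathcal U$. We write "w.h.p." for probability tending to one.

## 2. Relational Analogy: Data Structure and Evaluation

The source and the target have disjoint vocabularies of $N\ge5$ entities, each numbered by $[N]$. A relation $r$ acts on the source by a permutation $A_r$ and on the target by a permutation $B_r$. Every entity has one incoming and one outgoing fact per relation, so frequencies reveal nothing about the correspondence.

**Training dataset (premises).** Let $\mathcal R_1,\mathcal R_2$ be sets of $R$ relations each. The training samples are
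$$\text{source: }([x\ r],A_rx),\ \ r\in\mathcal R_1,\qquad\qquad \text{target: }([x\ r],B_rx),\ \ r\in\mathcal R_2,$$
for all $x\in[N]$. The *shared* relations form $\mathcal R_0=\mathcal R_1\cap\mathcal R_2$, and the others are *private*. Put $k=|\mathcal R_0|$ and $w=k/R$, and assume $0<w<1$.

**Test dataset (conclusions).** The test samples are the target facts $([x\ r],B_rx)$ for $r\in\mathcal R_1\setminus\mathcal R_0$. These relations never occur with a target entity in training.

## 3. Setup

### 3.1 A minimal bilinear block

Domain $i\in\{1,2\}$ has an embedding table $E_i\in\mathbb R^{d\times N}$, centered so that $E_i=E_iP$. Each relation has one matrix $V_r\in\mathbb R^{d\times d}$, used by both domains. The logits for the prompt $[x\ r]$, over the entities of the same domain, form column $x$ of
$$F_{i,r}=E_i^\top V_rE_i .$$
This is the scoring rule of Nickel et al. (2011). Linear and bilinear relation maps have also been found inside trained transformers (Hernandez et al., 2024; Kim et al., 2025).

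**Remark 1.** Some interaction between entity and relation is necessary. A linear block with constant attention weights has additive logits $f_x+f_r$. Take $A_r\ne A_{r'}$. Add the margin of $A_rx$ over $A_{r'}x$ on $[x\ r]$ to the reverse margin on $[x\ r']$, and sum over $x$. The sum is zero, so such a block cannot fit both relations.

### 3.2 Loss functions

**Training loss.** Let $\ell(f,y)$ be the softmax cross-entropy, or half the squared distance from $f$ to the one-hot vector of $y$. For $\theta=(E_1,E_2,(V_r))$, put
$$\|\theta\|^2=\|E_1\|^2+\|E_2\|^2+\frac1R\sum_r\|V_r\|^2,\qquad \mathcal L(\theta)=\frac1R\sum_{\text{training samples}}\ell+\frac\lambda2\|\theta\|^2 .$$

**Test error.** $\mathcal L^{0\text{-}1}(t)$ is the fraction of test samples whose answer is not the unique largest logit at time $t$.

### 3.3 Initialization and conditions

**Condition 1.** The embedding tables are initialized by centering matrices of independent $\mathcal N(0,1/d)$ entries, with $d\ge 2n$. All $V_r$ start at zero. The weight decay $\lambda\in(0,1/20]$ is fixed.

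Condition 1 is assumed throughout. Unless stated otherwise, $C$ denotes a constant that depends only on $\lambda$.

## 4. Joint Training for Relational Analogy

### 4.1 Training algorithm

All parameters follow the gradient flow $\dot\theta=-\nabla\mathcal L(\theta)$ for the norm above. This is ordinary gradient flow with weight decay in the variables $E_i$ and $V_r/\sqrt R$. No layer is frozen and no premise is oversampled.

### 4.2 Main result

Read $Z(x,y)$ as a score for matching source entity $x$ with target entity $y$. Define a self-adjoint operator on $\mathcal V$ by
$$\Phi Z=\frac1{2R}\sum_{r\in\mathcal R_0}\big(A_rZB_r^\top+A_r^\top ZB_r\big).$$
Up to scale and centering, it is the adjacency operator of the *product graph*, which joins $(x,y)$ to $(A_rx,B_ry)$ for each shared $r$.

Define $\Phi_1$ by the same formula with the pairs $(A_r,A_r)$, $r\in\mathcal R_1$. Define $\Phi_2$ with the pairs $(B_r,B_r)$, $r\in\mathcal R_2$. Let $\bar\rho\in[0,1]$ be the largest of $0$, the eigenvalues of $\Phi$, and the eigenvalues of $\Phi_1,\Phi_2$ on traceless matrices.

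The appendix constructs deterministic functions $s(t),z(t),h_t(\rho)$ and probability measures $\nu_t$ on $[0,t]$. They depend only on $N$, $\lambda$ and $\ell$. They satisfy $1/2\le s\le N^C$, and $z(t)\ge1/6$ for $t\ge1$. The function $\tau(t)=\lambda t+\log s(t)$ increases from $0$, and
$$|h_t(\rho)|\le Ce^{\rho\tau(t)}\ \ (|\rho|\le1),\qquad h_t(\rho)\ge\tfrac12e^{\rho\tau(t)}\ \ (0\le\rho\le1).\tag{1}$$

**Theorem 1 (Training performs spectral matching).** Take any permutations $A_r,B_r$ and either loss. Let $T\ge1$ and $\varepsilon,\delta\in(0,1)$, and suppose
$$d\ge\big(NRT\,e^{\lambda\bar\rho T}/(\varepsilon\delta)\big)^C .$$
There is a standard Gaussian $G\in\mathcal V$, determined by the initialization alone, with the following property. Put $Z_{u,t}=\frac12(h_u+h_t)(\Phi)\,G$. With probability at least $1-\delta$, for all $t\in[1,T]$:

- Every training sample is answered correctly.
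- The similarities satisfy $\big\|\sqrt d\,E_1^\top E_2/s(t)^2-Z_{t,t}\big\|\le\varepsilon$.
- Every test relation satisfies
$$\Big\|\frac{d}{z(t)}F_{2,r}-\int Z_{u,t}^\top A_rZ_{u,t}\,d\nu_t(u)\Big\|\le\varepsilon .$$

By (1), the similarities undergo a continuous-time power iteration. The last formula describes how a test prompt is answered. The model maps the entity to the source, applies the known relation, and maps the result back.

**Corollary 1 (The top eigenvector selects the analogy).** Let $\rho_1\ge\rho_2$ be the top eigenvalues of $\Phi$, and suppose $g=\rho_1-\max(\rho_2,0)>0$. Let $Z_*$ be a unit top eigenvector. Assume the conditions of Theorem 1, with a larger $C$. With probability at least $1-\delta$, a positive multiple of $F_{2,r}(t)$ is within $\varepsilon$ of $Z_*^\top A_rZ_*$ for every test relation and all
$$Cg^{-1}\log\frac N{\varepsilon\delta}\le t\le T.$$

**Remark 2.** Suppose $B_r=\Pi^\top A_r\Pi$ for a permutation $\Pi$ and all $r$, and that the shared relations generate a 2-transitive group. We have $\Phi Z=wZ$ exactly when $A_rZ=ZB_r$ for all shared $r$. Hence $\rho_1=w$ is simple and $Z_*=\Pi P/\sqrt n$. Taking $\varepsilon=1/(3n)$ gives zero test error.

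For a fixed number $k\ge2$ of independent uniform relations, $\rho_2/w\to\sqrt{2k-1}/k<1$ in probability (Bordenave and Collins, 2019). So for fixed $R$, two shared random relations suffice, with time $O(\log N)$ and polynomial width.

## 5. Imperfect Analogies

### 5.1 Data structure

Let all $A_r$ be independent uniform permutations, and let $\Pi$ be the hidden correspondence. Set
$$B_r=\Pi^\top A_r\Sigma_r\Pi\quad(r\text{ shared}),\qquad B_r=\Pi^\top A_r\Pi\quad(r\text{ private}).$$
Each corruption $\Sigma_r$ is an independent uniform conjugate of an arbitrary permutation with $f_r$ fixed points. The correspondence preserves the fraction
$$p=\frac1{kN}\sum_{r\in\mathcal R_0}f_r$$
of the shared facts.

### 5.2 Main result

**Theorem 2 (Sharp threshold).** Take either loss. Let $N\to\infty$ with
$$(\log N)^5\le k\le N^{o(1)},\qquad k<R\le2k,\qquad p\sqrt{2k}\to\beta\in(0,\infty].$$
There is $b_0=b_0(\lambda,\beta)$, and for every $b>0$ there is $c=c(\lambda,\beta,b)$, such that the following hold for width $d\ge N^c$ at time $t=b\,p^{-1}\log N$.

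- W.h.p. every training sample is answered correctly.
- If $\beta>1$ and $b\ge b_0$, then $\mathbb E\,\mathcal L^{0\text{-}1}(t)\to0$.
- If $\beta\le1$, then $\mathbb E\,\mathcal L^{0\text{-}1}(t)\to1$ for every $b$.

Only the total agreement matters. For example, if $j$ shared relations match exactly and the others match nowhere, the threshold is $j=\sqrt{k/2}$. The model is not told which relations match.

The transition comes from one eigenvalue separating from the rest.

**Proposition 1 (Spectrum of the product graph).** Under the conditions of Theorem 2 with $\beta<\infty$, put $M=(\sqrt{2k}/w)\Phi$. W.h.p. all eigenvalues of $M$ except the largest have absolute value at most $2+o(1)$. The largest is at most $2+o(1)$ if $\beta\le1$, and equals $\beta+1/\beta+o(1)$ if $\beta>1$.

Just above the threshold, the top eigenvector also gives weight to many wrong matches. That weight is spread thinly, so the correct answer still has the largest logit on almost every prompt.

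**Remark 3.** Theorems 1 and 2 describe the stage in which the two domains are still nearly orthogonal. They determine the largest test logit, but the logits themselves are small. The negative part of Theorem 2 does not exclude success at later times.

## 6. Exact Analogies beyond Feature Resemblance

For exact analogies we can continue past this stage. We allow the correspondence to be any orthogonal map.

**Theorem 3 (Confident transfer).** Use the square loss. Suppose the shared $A_r$ generate a 2-transitive group, and that an orthogonal operator $O$ on $\mathcal U$ satisfies $A_rO=OB_r$ for all $r$. Put
$$T_*=\frac{\log d}{2\lambda w}.$$
There are $a>0$ and $z_*\ge1-4\lambda$, depending only on $\lambda$ and $w$, with the following property. For fixed data and fixed $\varepsilon\in(0,1)$, w.h.p. as $d\to\infty$:

- For all $t\le(1-\varepsilon)T_*$, we have $\|E_1^\top E_2\|\le\varepsilon$.
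- For all $t\ge(1+\varepsilon)T_*$, we have $\mathcal L\le\min\mathcal L+\varepsilon$ and, for every test relation,
$$\|E_1^\top E_1-aP\|\le\varepsilon,\qquad\min_\pm\|E_2\pm E_1O\|\le\varepsilon,\qquad\|F_{2,r}-z_*B_rP\|\le\varepsilon .$$

The delay after the training set is fitted, and its reduction by weight decay, agree qualitatively with the experiments of Minegishi et al. (2026).

**Corollary 2 (Analogy without feature resemblance).** Let the source be the points and the target the lines of the projective plane over $\mathbb F_q$. Let the relations be elements of $\mathrm{PGL}_3(\mathbb F_q)$, with the shared ones generating the group. No bijection of points to lines preserves the shared relations.

Nevertheless, with the square loss, w.h.p. as $d\to\infty$ and for all $t\ge2T_*$, every test sample is answered with margin at least $1-4\lambda-o(1)$. Every cosine between a point embedding and a line embedding has absolute value at most $q^{-1/2}+o(1)$.

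## 7. Conclusion

In a wide bilinear block, gradient flow with weight decay searches for a correspondence between two domains by spectral matching. For random bijective relations, in the parameter range and on the time scale of Theorem 2, the search succeeds exactly when $\lim 2kp^2>1$.

The analysis assumes bijective relations, answers restricted to the prompt's domain, and relation matrices initialized at zero. It does not cover softmax attention, and we report no experiments. Two questions remain open: the threshold for a constant number of relations, and the size of the eventual margins for imperfect analogies.

## A. Proof Roadmap and Gradient Computations

### A.1 Proof roadmap

Exactly orthonormal initial embeddings give a trajectory on which the two domains are memorized separately. Appendix B solves this trajectory and its linearization. Appendix C bounds the nonlinear remainder and proves Theorem 1. Appendix D analyzes the random product graph and proves Theorem 2. Appendix E follows the escape from the memorizing trajectory and proves Theorem 3.

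### A.2 Gradient computation

In Appendices A, B, C and E we use an orthonormal basis of $\mathcal U$. Then $A_r,B_r$ are orthogonal $n\times n$ matrices. The matrix $\mathbf E=[E_1\ E_2]\in\mathbb R^{d\times2n}$ starts with independent $\mathcal N(0,1/d)$ entries.

Let $\Gamma_{i,r}$ be minus the gradient, with respect to $F_{i,r}$, of the sum of $\ell$ over the samples of relation $r$ in domain $i$. It is zero if $r\notin\mathcal R_i$. With $\mathbf\Gamma_r=\operatorname{diag}(\Gamma_{1,r},\Gamma_{2,r})$, the flow is
$$\dot{\mathbf E}=\frac1R\sum_r\big(V_r\mathbf E\mathbf\Gamma_r^\top+V_r^\top\mathbf E\mathbf\Gamma_r\big)-\lambda\mathbf E,\qquad\dot V_r=\mathbf E\mathbf\Gamma_r\mathbf E^\top-\lambda V_r.\tag{2}$$

Since $V_r(0)=0$, the flow stays in the span of the initial embeddings. It also commutes with rotations of $\mathbb R^d$. We may therefore take the hidden dimension to be $2n$ and the initial embedding matrix to be $(I+\Xi)^{1/2}$, where $I+\Xi$ is the initial Gram matrix. The width enters only through $\Xi$, and $\mathbb E\|\Xi\|^2=2n(2n+1)/d$.

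If $F_{1,r}=zA_r$ for a trained relation, then $\Gamma_{1,r}=\gamma(z)A_r$, and likewise in the target. Here
$$\gamma(z)=\frac N{e^z+N-1}\ \ \text{(cross-entropy)},\qquad\gamma(z)=1-z\ \ \text{(square loss)}.$$
In both cases $1-z\le\gamma(z)\le1$ for $z\ge0$.

## B. Useful Lemmas and Preliminaries

Put $\mathbf A_r=\operatorname{diag}(1_{r\in\mathcal R_1}A_r,\,1_{r\in\mathcal R_2}B_r)$. If $\Xi=0$, the solution $\theta^\circ$ of (2) is $\mathbf E=sI$, $V_r=m\mathbf A_r$, where
$$\dot s=(2\gamma m-\lambda)s,\qquad\dot m=\gamma s^2-\lambda m,\qquad\gamma=\gamma(z),\quad z=ms^2,\tag{3}$$
with $s(0)=1$ and $m(0)=0$. Thus $\dot\tau=2\gamma m$. Define
$$d\nu_t(u)=e^{-\lambda(t-u)}\gamma(z(u))\,s(u)^2\,du/m(t).$$
It has total mass one by (3).

**Lemma 1 (Memorizing trajectory).**

1. We have $m\ge0$ and $0\le s-\sqrt2m\le e^{-\lambda t}$.
2. We have $1/2\le s\le N^C$ and $N^{-C}\le\gamma\le1$. Also $z\ge1/6$ for $t\ge1$.
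3. For $u\le t$, the derivative of the flow map of (3) from time $u$ to time $t$, along this trajectory, has norm at most $N^C$.

*Proof.* We have $s>0$, and $\dot m>0$ whenever $m=0$. The quantity $\kappa=s^2-2m^2$ satisfies $\dot\kappa=-2\lambda\kappa$. This gives part 1.

System (3) is the gradient flow of
$$\mathcal E=-\int_0^z\gamma+\frac\lambda2(s^2+m^2),$$
whose first term is at least $-2\log N$. Hence $s\le N^C$. Next,
$$\dot z=\gamma s^2(s^2+4m^2)-3\lambda z.\tag{4}$$
If $0\le\gamma\le1/2$, then $z\ge1/2$ and $\dot z\le3\gamma s^4-3\lambda/2$. So $\gamma$ cannot fall below $\min\{1/2,\ \lambda/(2\sup s^4)\}$. In particular $s\ge e^{-\lambda t}$.

If $z<1/4$ on $[0,1]$, then $m(1)\ge\frac34e^{-2\lambda}$ and $z(1)\ge\frac34e^{-4\lambda}$, a contradiction. So $z=1/4$ at some time $t_0\le1$. At that time $m\le0.28$ and $s^2+m^2\le1.24$, which gives
$$\mathcal E\le-\tfrac7{32}+0.031<-\tfrac16.$$
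At all later times $z\ge-\mathcal E\ge1/6$ and $s^3\ge\sqrt2z$. This proves part 2.

For part 3, use the coordinates $(m,\kappa)$ and write $\dot m=f(m,\kappa)$. By (3) and (4),
$$\partial_mf=\gamma's^2(s^2+4m^2)+4\gamma m-\lambda=\frac d{dt}\log(\gamma s^2)+\lambda\Big(1+\frac{3z\gamma'}\gamma\Big).$$
The last bracket is always at most $1$, and it is negative when $\gamma\le1/2$. Indeed, cross-entropy then has $z\ge\log2$ and $-\gamma'/\gamma\ge1/2$, while square loss has $z\ge1/2$ and $-\gamma'/\gamma\ge2$.

When $\gamma>1/2$ we have $\dot m\ge1/10$, so $\dot{\mathcal E}\le-1/100$. This can happen for total time at most $C\log N$. Therefore $\exp\int_u^t\partial_mf\le N^C$ for all $u\le t$.

Variations of $\kappa$ decay at rate $2\lambda$, and $|\partial_\kappa f|\le N^C$. The coordinate change and its inverse have derivatives at most $N^C$. Variation of constants gives part 3. ∎

**Lemma 2 (Linearization).** Let $\mathcal T(t,u)$ be the solution operator of (2) linearized along $\theta^\circ$.

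1. We have $\|\mathcal T(t,u)\|_{\rm op}\le N^Ce^{\lambda\bar\rho(t-u)}$.
2. Perturb $\mathbf E(0)$ by a symmetric matrix with upper right block $Z$. At time $t$, the linearized perturbation of $\mathbf E$ has upper right block $s(t)h_t(\Phi)Z$, and its transpose as lower left block. The functions $h_t$ satisfy (1).

*Proof.* Write a perturbation as $(X,Y)$ with $Y=(Y_r)$. Define
$$\mathbf\Phi X=\frac1{2R}\sum_r\big(\mathbf A_rX\mathbf A_r^\top+\mathbf A_r^\top X\mathbf A_r\big),\qquad\mathcal DX=\big(X\mathbf A_r+\mathbf A_rX^\top\big)_r .$$
For our norm, $\mathcal D^*Y=\frac1R\sum_r(Y_r\mathbf A_r^\top+Y_r^\top\mathbf A_r)$. It follows that $\mathcal D^*\mathcal DX=2X+2\mathbf\Phi X^\top$. Differentiating (2) gives
$$-\nabla^2\mathcal L(\theta^\circ)=\gamma\mathcal H-\lambda-\mathcal G,\qquad\mathcal H(X,Y)=(2m\mathbf\Phi X+s\mathcal D^*Y,\ s\mathcal DX).$$
Here $\mathcal G$ is the Gauss–Newton term, which is positive semidefinite because $\ell$ is convex. It vanishes on block-off-diagonal perturbations, since these do not change the training logits to first order.

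The operator $\mathbf\Phi$ commutes with transposition. It acts as $\Phi_1,\Phi_2$ on the diagonal blocks and as $\Phi$ on the upper right block. Choose an orthogonal eigenbasis containing $\operatorname{diag}(I,0)$ and $\operatorname{diag}(0,I)$. Each element can be taken block-diagonal or block-off-diagonal, and symmetric ($+$) or antisymmetric ($-$).

An element $X$ with eigenvalue $\rho$ gives an $\mathcal H$-invariant plane spanned by $(X,0)$ and $(0,\mathcal DX)$. The plane is a line if $\mathcal DX=0$. These planes are mutually orthogonal and independent of time, and $\mathcal H=0$ on their orthogonal complement. In orthonormal coordinates on a plane,
$$\gamma\mathcal H=\dot\tau\begin{pmatrix}\rho&\sqrt{1\pm\rho}\\ \sqrt{1\pm\rho}&0\end{pmatrix}+\gamma(s-\sqrt2m)\sqrt{2(1\pm\rho)}\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{5}$$
The matrix multiplying $\dot\tau$ has eigenvalues $1+\rho,\,-1$ in case $+$, and $1,\,\rho-1$ in case $-$. The second term is entrywise nonnegative and has operator norm at most $2e^{-\lambda t}$.

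Let $\mathcal S$ be the sum of the planes of $\operatorname{diag}(I,0)$ and $\operatorname{diag}(0,I)$. The nonlinear flow preserves $\mathcal S$ and acts there as two copies of (3). So Lemma 1 bounds $\mathcal T$ on $\mathcal S$.

The Hessian is self-adjoint, so it also preserves $\mathcal S^\perp$. On that space,
$$-\nabla^2\mathcal L(\theta^\circ)\preceq(1+\bar\rho)\dot\tau-\lambda+2e^{-\lambda t}.$$
Integrating proves part 1.

For part 2, solve $\dot y=(\gamma\mathcal H-\lambda)y$ with $y(0)=(1,0)$, using (5) in case $+$. Set $h_t(\rho)=y_1(t)/s(t)$. The eigenvalue bounds give $\|y\|\le e^{2/\lambda}se^{\rho\tau}$.

For $\rho\ge0$, both terms of (5) are entrywise nonnegative, so dropping the second can only decrease $y_1$. The top eigenvector of the first is $(\sqrt{1+\rho},1)$. Hence $y_1\ge\frac{1+\rho}{2+\rho}se^{\rho\tau}$, which proves (1). ∎

## C. Proofs for Joint Training

### C.1 Proof of Theorem 1

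Let $Q$ denote any quantity of the form $(NRTe^{\lambda\bar\rho T}/\delta)^C$. Define $G=\sqrt d\,(E_1^\top E_1)^{-1/2}E_1^\top E_2$ at time zero. Conditioning on $E_1$ shows that $G$ is standard Gaussian.

By Markov's inequality, with probability at least $1-\delta$ we have $\|\Xi\|\le Q/\sqrt d$ and $\|G\|\le Q$. On this event,
$$\mathbf E(0)=I+\Xi/2+O(Q/d),\qquad\sqrt d\,\Xi_{12}=G+O(Q/\sqrt d).$$

Within distance one of $\theta^\circ$, the third derivative of $\mathcal L$ is bounded by $(NR)^C$. This holds because the logits are cubic in $\theta$ and the first three derivatives of $\ell$ are at most $N^C(1+\|f\|)$. So while $\Delta=\theta-\theta^\circ$ has norm at most one, Lemma 2 gives
$$\|\Delta(t)-\mathcal T(t,0)\Delta(0)\|\le Q\int_0^t\|\Delta(u)\|^2\,du .$$
Under the width condition, a continuity argument gives $\|\Delta\|\le Q/\sqrt d$ on $[0,T]$. The left side is then at most $Q/d$.

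The training logits are within $Q/\sqrt d$ of those of $\theta^\circ$, whose margin is $z\ge1/6$. This proves the first claim.

Now take the upper right block of $\mathbf E(u)^\top\mathbf E(t)$. Part 2 of Lemma 2 gives, for $u\le t\le T$,
$$\sqrt d\,E_1(u)^\top E_2(t)=s(u)s(t)Z_{u,t}+O(Q/\sqrt d).\tag{6}$$
The case $u=t$ is the second claim.

A test relation is trained only in the source. Solving (2) for $V_r$ gives the exact formula
$$F_{2,r}(t)=\int_0^te^{-\lambda(t-u)}\,E_2(t)^\top E_1(u)\,\Gamma_{1,r}(u)\,E_1(u)^\top E_2(t)\,du .$$
Insert (6) and $\Gamma_{1,r}=\gamma A_r+O(Q/\sqrt d)$. By the definition of $\nu_t$,
$$d\,F_{2,r}(t)=z(t)\int Z_{u,t}^\top A_rZ_{u,t}\,d\nu_t(u)+O(Q/\sqrt d).$$
This is the third claim. ∎

### C.2 Proof of Corollary 1

Put $\xi=\langle G,Z_*\rangle$. With probability at least $1-2\delta$, we have $|\xi|\ge\delta$ and $\|G\|\le N/\sqrt\delta$. Put $\eta_u=\frac12(h_u+h_t)(\rho_1)$, which is at least $\frac14e^{\rho_1\tau(t)}$. By (1), uniformly in $u\le t$,
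$$Z_{u,t}=\eta_u\xi\,\big(Z_*+O(N\delta^{-3/2}e^{-g\tau(t)})\big).$$

Since $\tau(t)\ge\lambda t-1$, the error is $O(\varepsilon)$ at the stated times. The integral in Theorem 1 is then $Z_*^\top A_rZ_*+O(\varepsilon)$, multiplied by $\xi^2\int\eta_u^2\,d\nu_t\ge\delta^2/16$. Apply Theorem 1 with accuracy $\varepsilon\delta^2$, and rescale $\varepsilon$ and $\delta$ by constants. ∎

## D. Proofs for Imperfect Analogies

Relabeling the target does not affect training, so take $\Pi=I$. Constants in this appendix may also depend on $\beta$ and $b$.

Put $\iota=P/\sqrt n\in\mathcal V$ and $U_rZ=A_rZB_r^\top$. Then
$$M=\frac{\sqrt{2k}}w\Phi=\frac1{\sqrt{2k}}\sum_{r\in\mathcal R_0}(U_r+U_r^\top).$$
The same sum defines an operator $\tilde M$ on all of $\mathbb R^{N\times N}$. It commutes with the centering map $Z\mapsto PZP$.

### D.1 The bulk of the spectrum

We use the following inequality of Brailovskaya and van Handel (2024). Let $W$ be a sum of independent centered symmetric $D\times D$ matrices, each of operator norm at most $L$. Put $\sigma^2=\|\mathbb EW^2\|_{\rm op}$ and $v^2=\sup_{\|X\|=1}\mathbb E\langle X,W\rangle^2$. For a universal $C_0$ and all $u\ge0$, with probability at least $1-4De^{-u}$,
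$$\|W\|_{\rm op}\le2\sigma+C_0\big(\sqrt{v\sigma}\,(\log D)^{3/4}+v\sqrt u+L^{1/3}\sigma^{2/3}u^{2/3}+Lu\big).\tag{7}$$

**Lemma 3.** We have $M=\beta_N\,\iota\iota^\top+W$ with $\beta_N\to\beta$. W.h.p. $\|W\|_{\rm op}\le3$ and $\bar\rho\le Cp$. If $\beta<\infty$, then w.h.p. $\|W\|_{\rm op}\le2+o(1)$.

*Proof.* Consider the action $\operatorname{Ad}(A)Z=AZA^\top$ of the symmetric group on $\mathcal V$. It is the sum of the trivial representation, spanned by $\iota$, and three inequivalent absolutely irreducible representations. Their dimensions are $n$, $N(N-3)/2$ and $(N-1)(N-2)/2$, all at least $n$.

For uniform $A$ and a fixed operator $X$ on $\mathcal V$, Schur orthogonality gives
$$\mathbb E\operatorname{Ad}(A)=\iota\iota^\top,\qquad\operatorname{Var}\langle X,\operatorname{Ad}(A)\rangle\le\frac{\|X\|^2}n,\qquad\mathbb E\big[\operatorname{Ad}(A)X\operatorname{Ad}(A)\big]=\bigoplus_j\frac{X_{jj}^\top}{\dim_j}.\tag{8}$$
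Here $X_{jj}$ are the diagonal blocks of $X$ for the four summands.

Write $U_r=\operatorname{Ad}(A_r)T_r$ with $T_rZ=Z\Sigma_r^\top$. Put $p_r=\langle\iota,T_r\iota\rangle=(f_r-1)/n$. Then $\mathbb EU_r=p_r\iota\iota^\top$. So $\mathbb EM=\beta_N\iota\iota^\top$ with $\beta_N=\sqrt{2k}\,(pN-1)/n$. Let $W=M-\mathbb EM$.

The last formula in (8), applied given $\Sigma_r$, shows that $\|\mathbb EU_r^2\|_{\rm op}\le\max(|p_r|,1/n)$. Since $U_r$ is orthogonal, $\sigma^2\le1+p+O(1/n)$.

For $\|X\|=1$, the variance of $\langle X,U_r\rangle$ given $\Sigma_r$ is at most $1/n$. Its conditional mean is $\langle X^\top\iota,\Sigma_rP/\sqrt n\rangle$. This has variance at most $1/n$ by (8), because $\Sigma_r$ is a uniform conjugate. Hence $v^2\le4/n$.

Finally, $L\le4/\sqrt{2k}$. Take $D=n^2$ and $u=3\log N$ in (7). Since $k\ge(\log N)^5$, w.h.p.
$$\|W\|_{\rm op}\le2\sqrt{1+p}+o(1).$$
If $\beta<\infty$, then $p\to0$. This proves both bounds on $W$.

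The same argument with $\Sigma_r=I$ bounds $\Phi_1$ and $\Phi_2$ on traceless matrices by $3/\sqrt{2R}$. Thus $\bar\rho\le(\beta_N+3)/\sqrt{2k}\le Cp$. ∎

For $T=bp^{-1}\log N$, Lemma 3 gives $e^{\lambda\bar\rho T}\le N^C$. So w.h.p. Theorem 1 applies with $\varepsilon=\delta=N^{-2}$ at polynomial width. This proves the first claim of Theorem 2.

### D.2 Walks that leave the true correspondence

Assume $\beta<\infty$ in this subsection. A word in the letters $r^{\pm1}$, $r\in\mathcal R_0$, is *reduced* if no letter is followed by its inverse. Each word defines a walk from any vertex of the product graph. The *diagonal* is the set of vertices $(x,x)$.

**Lemma 4.** Fix $x$ and a reduced word of length $l$. The probability that its walk from $(x,x)$ leaves the diagonal and later returns to it is $O_l(1/N)$.

*Proof.* Reveal the values of the permutations as they are needed, first along the source coordinate and then along the target coordinate. In the target, the letter $r$ applies $\Sigma_r$ and then $A_r$. The letter $r^{-1}$ applies $A_r^{-1}$ and then $\Sigma_r^{-1}$.

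Call it a *coincidence* when a newly revealed value is a point already visited. We exclude the case in which some $\Sigma_r$ is revealed to fix its argument.

Suppose no coincidence has occurred. The source path is then self-avoiding. The target path follows it until some $\Sigma_r^{\pm1}$ first moves a point. After that, because the word is reduced, every move uses an unrevealed value and reaches a new point. So the two coordinates do not meet again.

It remains to bound the probability of a first coincidence. A new value of $A_r^{\pm1}$ is uniform over $N-O(l)$ points.

A new value of $\Sigma_r^{\pm1}$ is requested only at a point $y$ that touches no revealed edge of $\Sigma_r$, again because the word is reduced. The conditional law of $\Sigma_r$ is invariant under relabeling such points. So each given $y'\ne y$ is the value with probability at most $1/(N-O(l))$.

A union bound over $O(l)$ steps and $O(l)$ visited points completes the proof. ∎

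Put $S_0=I$. For $j\ge1$, let $S_j(y,y')$ count the reduced walks of length $j$ that start on the diagonal, leave it at the first step, and end at $(y,y')$. Let $S_j^\flat$ be the entrywise minimum of $S_j$ and $1$. Define
$$\psi_j=\frac{PS_jP}{\sqrt N\,(2k)^{j/2}} .$$

**Lemma 5.** The matrix $S_j^\flat$ has at most $(2k)^j$ ones in each row and column. For each fixed $j$, w.h.p. $\|S_j-S_j^\flat\|\le N^{o(1)}$ and $\|\psi_j\|\le1+o(1)$. Moreover, w.h.p.
$$M\psi_0=\beta\psi_0+\psi_1+o(1),\qquad M\psi_j=\psi_{j-1}+\psi_{j+1}+o(1)\quad(j\ge1).\tag{9}$$

*Proof.* A word and one coordinate of the endpoint determine the starting vertex. This proves the row and column bounds.

Two distinct walks of length $j$ with the same endpoint have different words. Follow the first, then the reverse of the second, and cancel their common final segment. The result is a reduced walk that leaves the diagonal and returns to it.

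By Lemma 4, the expected number of such pairs is at most $N(2k)^{2j}O_j(1/N)=N^{o(1)}$. The number of pairs bounds the sum of the entries of $S_j-S_j^\flat$. Markov's inequality gives both norm bounds.

Let $D_0$ be the diagonal matrix whose entry at $x$ counts the letters that keep $(x,x)$ on the diagonal. Put $\mathcal A=\sqrt{2k}\,\tilde M$. Extending or retracting the last step of each walk gives the exact identities
$$\mathcal AS_0=S_1+D_0,\qquad\mathcal AS_1=S_2+2kI-D_0,\qquad\mathcal AS_j=S_{j+1}+(2k-1)S_{j-1}\quad(j\ge2).$$

Each diagonal entry of $D_0$ is a sum over $r$ of independent variables in $[0,2]$, with total mean $2kp$. Hence
$$\frac{\mathbb E\|D_0-2kpI\|^2}{2kN}\le2p\to0.$$
Centering and normalizing the three identities gives (9). ∎

### D.3 Proof of Proposition 1

The claim about all eigenvalues but the largest follows from Lemma 3 and interlacing. Let $\mu_1$ be the largest eigenvalue, with unit eigenvector $Z_*$.

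**The case $\beta\le1$.** Suppose $\mu_1\ge2+\epsilon$ for a fixed $\epsilon>0$. Put $a_j=\langle\psi_j,Z_*\rangle$, and choose the sign of $Z_*$ so that $a_0\ge0$. Lemma 3 gives $\mu_1\le\beta a_0^2+2+o(1)$, so $a_0^2\ge\epsilon/2$. By (9),
$$a_1=(\mu_1-\beta)a_0+o(1),\qquad a_{j+1}=\mu_1a_j-a_{j-1}+o(1).$$
Induction gives $a_{j+1}\ge(1+\epsilon)a_j-o(1)$. For a large fixed $j$, this contradicts $a_j\le1+o(1)$.

**The case $\beta>1$.** Put $\mu=\beta+1/\beta$ and $\psi=\sum_{j=0}^J\beta^{-j}\psi_j$ for a fixed $J$. By (9),
$$(M-\mu)\psi=\beta^{-J}\psi_{J+1}-\beta^{-J-1}\psi_J+o(1).\tag{10}$$

Put $H=\sum_{j=1}^J\beta^{-j}(2k)^{-j/2}S_j^\flat$. Its entries lie in $[0,Ck^{-1/2}]$, and each row and column has at most $K=N^{o(1)}$ nonzero entries. In particular $\|H\|_{\rm op}\le N^{o(1)}$.

It follows that $\sqrt N\psi$, $P(I+H)P$ and $I+H$ are within $N^{o(1)}$ of each other. Therefore $1-o(1)\le\|\psi\|\le C$, with $C$ independent of $J$.

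Since $\mu>2$, equation (10) bounds the component of $\psi$ orthogonal to $Z_*$:
$$\|\psi-\langle\psi,Z_*\rangle Z_*\|\le C\beta^{-J}+o(1).\tag{11}$$
For large $J$, pairing (10) with $Z_*$ now gives $|\mu_1-\mu|\le C\beta^{-J}+o(1)$. Since $J$ is arbitrary, $\mu_1\to\mu$ in probability. ∎

### D.4 Success rate above the threshold

Let $1<\beta<\infty$. By Proposition 1, w.h.p. $g\ge c_0p$ for some $c_0=c_0(\beta)>0$. So Corollary 1 applies when $b\ge b_0$. Put
$$Y=\sqrt N\langle\psi,Z_*\rangle Z_*,\qquad Y_0=P(I+H)P.$$
For a test relation $A$, a positive multiple of the logits equals $Y^\top AY+o(1)$.

The permutation $A$ is uniform and independent of $Y$ and $H$. For fixed $X,X'\in\mathcal V$, the first formula in (8) gives
$$\mathbb E_A\|X^\top AX'\|^2=\|X\|^2\|X'\|^2/n.$$
Also, $Y_0^\top AY_0-(I+H)^\top A(I+H)$ has rank at most three and operator norm at most $N^{o(1)}$. Combining these facts with (11), w.h.p.
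$$\mathbb E_A\big\|Y^\top AY-(A+H^\top A+AH+H^\top AH)\big\|^2\le(C\beta^{-2J}+o(1))N.\tag{12}$$

The entries of $H^\top A$ and $AH$ are $O(k^{-1/2})$. For the last term, fix $x$ and write
$$(H^\top AH)(y,x)=\sum_{x'}H(Ax',y)H(x',x).$$
At most $NK^2$ ordered pairs of points lie in the support of a common column of $H$. Column $x$ contains at most $K^2$ pairs of distinct points. So with probability at least $1-K^4/n$, the permutation $A$ sends none of these pairs into a common column.

On that event the sum has at most one nonzero term for every $y$. All entries in column $x$ of $H^\top AH$ are then $O(1/k)$.

Outside these events of probability $o(1)$, a prompt can be answered wrongly only if its column of the error in (12) has norm at least $1/4$. The expected test error is therefore at most $C\beta^{-2J}+o(1)$. Let $J\to\infty$.

If $\beta=\infty$, Lemma 3 gives $g\ge c_0p$ and $\langle\iota,Z_*\rangle^2\ge1-6/\beta_N\to1$. The same argument applies with $\psi=\iota$ and $H=0$. ∎

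### D.5 Success rate at and below the threshold

Let $\beta\le1$. We show that the correct answer to a prompt can be changed while the logits barely move.

Put $\chi=w\tau(t)/\sqrt{2k}=O(\log N)$ and
$$\Lambda_u=\tfrac12e^{-2\chi}(h_u+h_t)(\Phi),\qquad Z_u=\Lambda_uG.$$
By (1) and Proposition 1, w.h.p. $\sup_{u\le t}\|\Lambda_u\|_{\rm op}\le N^{o(1)}$.

By (1), we can also fix a small $\epsilon>0$ with the following property. On eigenvectors of $M$ with eigenvalue at least $2-\epsilon$, every $\Lambda_u$ has eigenvalue at least $\frac14e^{-\epsilon\chi}\ge N^{-1/10}$.

Fix a prompt entity $x$. For a permutation $A$, put
$$f^A(y)=\int(Z_u^\top AZ_u)(y,x)\,d\nu_t(u).$$
Let $\mathcal C(A)$ be the event that $f^A(Ax)\ge\max_yf^A(y)-1$. By Theorem 1, it suffices to show that $\mathbb P(\mathcal C(A))\to0$ for an independent uniform $A$.

**Step 1: two random candidates are rarely close to a tie.** We claim that for independent uniform $y,y'$,
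$$\mathbb P\big(|f^A(y)-f^A(y')|\le N^{1/8}\big)\to0.\tag{13}$$

Let $S$ be the symmetric operator on $\mathbb R^{N\times N}$ defined by
$$\langle Z,SZ\rangle=(Z^\top AZ)(y,x)-(Z^\top AZ)(y',x).$$
Divide it into blocks indexed by the columns of $Z$. For distinct $x,y,y'$, its four nonzero blocks are $\pm A/2$ and their transposes. So $\|S\|^2=N$. Its compression $\bar S$ to $\mathcal V$ satisfies $\|S-\bar S\|=O(1)$.

Fix a continuous function $q_0:[-3,3]\to[0,1]$ that vanishes below $2-\epsilon$ and is positive above. Condition on everything except $G$. In an eigenbasis of $M$,
$$\operatorname{Var}_G\big(f^A(y)-f^A(y')\big)=2\Big\|\int\Lambda_u\bar S\Lambda_u\,d\nu_t(u)\Big\|^2\ge2N^{-2/5}\|q_0(M)\bar Sq_0(M)\|^2.\tag{14}$$

Let $q$ be a fixed polynomial within $\eta$ of $q_0$ on $[-3,3]$. The $B_r$ are independent and uniform, and $k=N^{o(1)}$. So w.h.p. the points $x,y,y'$ are distinct, and no nonempty reduced word of length at most $2\deg q$ in the shared $B_r$ maps one of them to one of them.

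On this event, only words that reduce to the empty word contribute to the blocks of $q(\tilde M)^2$ indexed by $\{x,y,y'\}$. These blocks form $c_kI$, where $c_k$ is determined by closed walks in the $2k$-regular tree.

The normalized counts of such walks tend to the Catalan numbers. Hence $c_k\to\int q^2\,d\mathrm{sc}$, where $\mathrm{sc}$ is the semicircle law on $[-2,2]$. We obtain
$$\|q(\tilde M)Sq(\tilde M)\|^2=\operatorname{tr}\big(Sq(\tilde M)^2Sq(\tilde M)^2\big)=c_k^2N.$$

Replacing $S$ by $\bar S$ changes the norm by at most $N^{o(1)}$, since $\|\tilde M\|_{\rm op}\le\sqrt{2k}$. Replacing $q$ by $q_0$ then changes it by $O(\eta\sqrt N)$. Since $\int q_0^2\,d\mathrm{sc}>0$, a small $\eta$ makes (14) at least $N^{1/2}$ w.h.p.

Carbery and Wright (2001) show that $\mathbb P(|f|\le\alpha\|f\|_{L^2})\le C_0\sqrt\alpha$ for every nonzero quadratic polynomial $f$ of independent Gaussians. Taking $\alpha=N^{-1/8}$ proves (13).

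**Step 2: changing the answer.** Fix an integer $L$, and draw independent uniform $x_1,\dots,x_L$. Let $A^{(l)}$ be $A$ with the images of $x$ and $x_l$ exchanged. Each $A^{(l)}$ is uniform and independent of $G$ and the shared relations. The answers $y_l=A^{(l)}x$ are uniform, and independent of each other and of $A$.

For every $y$,
$$f^A(y)-f^{A^{(l)}}(y)=\int\big(Z_u(Ax,y)-Z_u(Ax_l,y)\big)\big(Z_u(x,x)-Z_u(x_l,x)\big)\,d\nu_t(u).$$
The bound on $\|\Lambda_u\|_{\rm op}$ shows that its expected absolute value over $G$ is at most $N^{o(1)}$. So w.h.p. these differences are all at most $N^{1/9}$ at $y_1,\dots,y_L$.

If $\mathcal C(A^{(l)})$ and $\mathcal C(A^{(l')})$ both hold for some $l\ne l'$, it follows that
$$|f^A(y_l)-f^A(y_{l'})|\le1+2N^{1/9}.$$
By (13), this has probability $o(1)$. The $L$ events have equal probability, so $L\,\mathbb P(\mathcal C(A))\le1+o(1)$. All estimates are uniform in $x$, and $L$ is arbitrary. This completes the proof of Theorem 2. ∎

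## E. Proofs for Exact Analogies

The square loss and the initialization are invariant under an orthogonal change of basis in the target's copy of $\mathcal U$. So we may assume $O=I$ and $B_r=A_r$.

By 2-transitivity, only scalars commute with all shared $A_r$. Hence $w$ is a simple eigenvalue of $\Phi$, with eigenvector $I$. Put $\rho'=\max(\rho_2,0)<w$.

We drop the additive constant in $\mathcal L$ caused by centering. Constants may now depend on the data, but not on $d$.

### E.1 Minimizers and the saddle

Put $\phi_\mu(a)=\mu/(\mu+a^2)$.

**Lemma 6.** Let $A$ be orthogonal and $a>\sqrt\mu>0$. For all $E$ and $V$,
$$\|A-E^\top VE\|^2+\mu\|V\|^2\ge n\phi_\mu(a)+\phi_\mu'(a)\big(\|E\|^2-na\big).$$
Equality holds exactly when $E^\top E=aI$ and $V=EAE^\top/(\mu+a^2)$.

*Proof.* Use an eigenbasis of $E^\top E$, with eigenvalues $\kappa_j$. Minimizing over $V$ entry by entry gives $\sum_{j,l}A_{jl}^2\,\phi_\mu(\sqrt{\kappa_j\kappa_l})$. For $x\ge0$,
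$$\phi_\mu(x)-\phi_\mu(a)-\phi_\mu'(a)(x-a)=\frac{\mu(x-a)^2(2ax+a^2-\mu)}{(\mu+x^2)(\mu+a^2)^2}\ge0.$$
Now use $\phi'_\mu(a)<0$, the bound $\sqrt{\kappa_j\kappa_l}\le(\kappa_j+\kappa_l)/2$, and the fact that $(A_{jl}^2)$ is doubly stochastic.

Equality forces $\kappa_j=\kappa_l=a$ whenever $A_{jl}\ne0$, so $E^\top E=aI$. The minimizing $V$ is unique and has the stated form. ∎

Define
$$\Psi_0(a)=\phi_\lambda(a)+\lambda a,\qquad\Psi(a)=w\phi_{\lambda/2}(a)+(1-w)\phi_\lambda(a)+\lambda a.$$

System (3) has finitely many critical points, so $\theta^\circ$ converges to a critical point $\theta_s$. There $s=\sqrt2m$ and $2\gamma m=\lambda$. The value $a_0=s^2$ satisfies $\Psi_0'(a_0)=0$ and $a_0\ge1/4>\sqrt\lambda$.

Apply Lemma 6 with $\mu=\lambda$ to each diagonal block. It shows that $\theta_s$ minimizes $\mathcal L$ among block-diagonal parameters, and that
$$\mathcal L(\theta_s)=n\min\Psi_0\le n\Psi_0(1)\le2\lambda n.$$

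Thus $-\nabla^2\mathcal L(\theta_s)\preceq0$ on block-diagonal directions. On the other directions, (5) shows that its positive eigenvalues are the numbers $\lambda\rho$, for the positive eigenvalues $\rho$ of $\Phi$. So its top eigenvalue $\lambda w$ is simple, and all others are at most $\lambda\rho'$.

**An invariant subspace.** Let $\mathcal M$ consist of the parameters
$$E_i=e_i\otimes I,\qquad V_r=K_0\otimes A_r\ \ (r\text{ shared}),\qquad V_r=K_i\otimes A_r\ \ (r\text{ private to domain }i).$$
Here $e_1=(\alpha,\zeta)$, $e_2=(\zeta,\alpha)$, and the $K_j$ are symmetric $2\times2$ matrices. We require that exchanging the two coordinates fixes $K_0$ and takes $K_1$ to $K_2$.

This linear subspace contains $\theta^\circ$ and the top eigenvector at $\theta_s$. It is invariant under (2). With $\gamma_j=1-e_1^\top K_je_1$, the flow on it is
$$\begin{aligned}\dot e_1&=2\big(w\gamma_0K_0+(1-w)\gamma_1K_1\big)e_1-\lambda e_1,\\ \dot K_0&=\gamma_0(e_1e_1^\top+e_2e_2^\top)-\lambda K_0,\\ \dot K_1&=\gamma_1e_1e_1^\top-\lambda K_1.\end{aligned}\tag{15}$$

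**Lemma 7.** The point $\theta_s$ is an isolated critical point in $\mathcal M$. Every critical point in $\mathcal M$ with smaller loss is a global minimizer of $\mathcal L$. If there is such a point, then every global minimizer satisfies
$$E_1^\top E_1=aI,\qquad E_2=\pm E_1,\qquad F_{2,r}=z_*A_r\ \text{ for all test relations},$$
where $a>0$ and $z_*\ge1-4\lambda$ depend only on $\lambda$ and $w$.

*Proof.* At a critical point $\gamma_0\ne0$, since $\gamma_0=0$ would give $K_0=0$ and hence $\gamma_0=1$. Eliminating $K_0$ and $K_1$ from (15) shows that $\langle e_1,e_2\rangle e_2$ is parallel to $e_1$. So either $e_1\perp e_2$, or $e_2=\pm e_1\ne0$. Put $a=\|e_1\|^2$.

In the first case, $\mathcal L=n\Psi_0(a)\ge\mathcal L(\theta_s)$, and either $a=0$ or $\Psi_0'(a)=0$. There are finitely many such points. The second case does not occur near $\theta_s$, which is therefore isolated.

In the second case, $\gamma_0=\phi_{\lambda/2}(a)$ and $\gamma_1=\phi_\lambda(a)$. Substitution gives $\mathcal L=n\Psi(a)$ and $\Psi'(a)=0$. If $\mathcal L<\mathcal L(\theta_s)$, then
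$$\phi_{\lambda/2}(a)\le\Psi(a)\le2\lambda\le1/10,$$
so $a^2>\lambda$.

Put $\mu_r=\lambda/2$ for shared relations and $\mu_r=\lambda$ for private ones. For arbitrary parameters, Lemma 6 and $\Psi'(a)=0$ give
$$2\mathcal L=\sum_{i=1}^2\Big[\frac1R\sum_{r\in\mathcal R_i}\big(\|A_r-F_{i,r}\|^2+\mu_r\|V_r\|^2\big)+\lambda\|E_i\|^2\Big]\ge2n\Psi(a).$$
So the critical point is a global minimizer, and $a$ is the unique minimizer of $\Psi$ on $[0,\infty)$.

At any global minimizer, the equality case gives $E_i^\top E_i=aI$, and $E_1A_rE_1^\top=E_2A_rE_2^\top$ for shared $r$. Hence $E_2=E_1O'$ for an orthogonal $O'$ that commutes with all shared $A_r$. So $O'=\pm I$.

For a test relation, the equality case gives $F_{2,r}=(1-\phi_\lambda(a))A_r$. Finally, $\phi_\lambda(a)\le2\phi_{\lambda/2}(a)\le4\lambda$. ∎

### E.2 Proof of Theorem 3

**Escape within $\mathcal M$.** Let $\bar\theta$ be the trajectory that starts at the orthogonal projection of $\theta(0)$ onto $\mathcal M$. Its coordinate $\zeta$ starts at $\operatorname{tr}\Xi_{12}/(2n)+O(\|\Xi\|^2)$.

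W.h.p. both $\|\Xi\|$ and $|\zeta(0)|$ equal $d^{-1/2+o(1)}$, by the Gaussian approximation in Appendix C.1. By the symmetry $E_2\mapsto-E_2$, we may assume $\zeta(0)>0$.

Let $\mathcal B$ be a closed ball in $\mathcal M$ of small radius $\eta$ around $\theta_s$, containing no other critical point. The gradient is bounded below on the shell between radii $\eta/2$ and $\eta$. So crossing the shell lowers the loss by at least some $\omega>0$.

Since $\theta^\circ\to\theta_s$, there is a fixed time $t_1$ at which, w.h.p., $\bar\theta$ is within $\eta/2$ of $\theta_s$ and has loss at most $\mathcal L(\theta_s)+\omega/2$.

By (15), the vector $y=(\zeta,(K_0)_{12},(K_1)_{12})$ satisfies an exact equation $\dot y=\mathcal J(\bar\theta)y$. The nonzero off-diagonal entries of $\mathcal J$ are
$$2w\gamma_0\alpha,\qquad2(1-w)\gamma_1\alpha,\qquad2\gamma_0\alpha,\qquad\gamma_1\alpha.$$
They are positive near the trajectory $\theta^\circ$. So $y\ge0$ until $\bar\theta$ leaves $\mathcal B$ after time $t_1$, and $\zeta(t_1)$ is at least a constant multiple of $\zeta(0)$.

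The matrix $\mathcal J(\theta_s)$ represents $-\nabla^2\mathcal L(\theta_s)$ on these three coordinates. It is irreducible and has top eigenvalue $\lambda w$. By Perron–Frobenius, it has a positive left eigenvector $v$. Inside $\mathcal B$,
$$\frac d{dt}\langle v,y\rangle\ge(\lambda w-C\eta)\langle v,y\rangle,$$
with $C$ independent of $\eta$. Hence $\bar\theta$ leaves $\mathcal B$ by time $(1+C\eta+o(1))T_*$, with loss at most $\mathcal L(\theta_s)-\omega/2$.

This sublevel set of $\mathcal M$ is compact. By Lemma 7, all its critical points are global minimizers. So for any fixed $\epsilon'>0$, the gradient is bounded below on the part where $\mathcal L\ge\min\mathcal L+\epsilon'$.

After a bounded further time, at some $t_2$, we therefore have $\mathcal L(\bar\theta(t_2))\le\min\mathcal L+\epsilon'$. During $[0,t_2]$, the trajectory $\bar\theta$ spends only bounded time outside $\mathcal B$.

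**Comparison with the true trajectory.** Split $\theta-\bar\theta=\Delta_\parallel+\Delta_\perp$ along $\mathcal M\oplus\mathcal M^\perp$. Then $\Delta_\parallel(0)=0$.

At every point of $\mathcal M$, the gradient lies in $\mathcal M$ and the Hessian preserves both summands. Expand the gradient around $\bar\theta+\Delta_\parallel$. While $\|\theta-\bar\theta\|\le\eta$,
$$\begin{aligned}\tfrac d{dt}\|\Delta_\perp\|&\le\big(\lambda\rho'+C\eta+C1_{\bar\theta\notin\mathcal B}\big)\|\Delta_\perp\|,\\ \tfrac d{dt}\|\Delta_\parallel\|&\le\big(\lambda w+C\eta+C1_{\bar\theta\notin\mathcal B}\big)\|\Delta_\parallel\|+C\|\Delta_\perp\|^2.\end{aligned}$$
Up to time $t_2$, Grönwall's inequality gives
$$\|\Delta_\perp\|\le d^{-\frac12(1-\rho'/w)+C\eta+o(1)},\qquad\|\Delta_\parallel\|\le d^{-1+\max(1/2,\ \rho'/w)+C\eta+o(1)}.$$

Choose $\eta$ so small that both exponents are negative and $t_2\le(1+\varepsilon)T_*$. A continuity argument then makes the bounds valid on all of $[0,t_2]$.

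Since the loss decreases, $\mathcal L(\theta(t))\le\min\mathcal L+2\epsilon'$ for all $t\ge t_2$. The loss is coercive, so these parameters are arbitrarily close to the set of global minimizers when $\epsilon'$ is small. Lemma 7 gives the second claim.

**Before the transition.** Compare $\theta$ directly with $\theta^\circ$, using $-\nabla^2\mathcal L(\theta_s)\preceq\lambda w$. While $\|\theta-\theta^\circ\|\le\eta$,
$$\|\theta-\theta^\circ\|\le d^{-1/2+o(1)}e^{(\lambda w+C\eta)t}.$$
For small $\eta$, this is $o(1)$ up to time $(1-\varepsilon)T_*$. On $\theta^\circ$ we have $E_1^\top E_2=0$, which gives the first claim. ∎

### E.3 Proof of Corollary 2

The group $\mathrm{PGL}_3(\mathbb F_q)$ is 2-transitive on points. The stabilizer of a point fixes no line, so no bijection of points to lines commutes with the action.

The point–line incidence matrix $D$ has row and column sums $q+1$. It satisfies
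$$A_rD=DB_r,\qquad DD^\top=qI+\mathbf 1\mathbf 1^\top.$$
Thus $O=PD/\sqrt q$ is orthogonal on $\mathcal U$, and Theorem 3 applies. The limiting margin is $z_*$. The limiting cosines are $\pm O(x,y)/(1-1/N)$, which have absolute value at most $q^{-1/2}$. ∎
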